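# The Kissing Number Limits the Reliability of the L2N2 Dimension Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The L2N2 estimator of Ong, Bobrowski, Reinert and Skraba recovers the dimension $d$ of a manifold by averaging log-log ratios of nearest-neighbor distances over $n$ sample points. We show that its tails are governed by the strict kissing number $\tau_d$, which grows exponentially with $d$. Take the first two neighbors. On every $C^1$ manifold and for every density, the rounded estimate is wrong with probability at least $\exp(-n/(2\tau_d)-o(n))$. For large $d$, this exponent is sharp up to a factor $1-1/d$ for every bounded, compactly supported, almost everywhere continuous density on a $d$-plane. We also find an exact finite-sample threshold. For $d\ge3$, $n\ge\tau_d+2$, and any bounded, compactly supported density on a $d$-plane, the moment of order $p>0$ of the estimate is finite if and only if $p<nd/\tau_d$.

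## I. Introduction

Many methods in data analysis assume that a high-dimensional sample lies on a manifold, and begin by estimating its dimension $d$. Ong, Bobrowski, Reinert and Skraba [1] recently proposed the L2N2 estimator for this task. Each of the $n$ points receives the score $-\log\log(R_2/R_1)$, where $R_l$ is the distance to its $l$-th nearest neighbor, and the average score is shifted and exponentiated. They show that the result converges in probability to $d$, whatever the density (bounded above and below). Their best benchmark results come from rounding it to an integer.

We ask how far this convergence can be strengthened. If the scores were independent copies of their limit, the estimate would have finite moments of all positive orders below $n$, and the rounded estimate would err with probability about $\exp(-cn/d^2)$. In fact, both the moment threshold and the error exponent are smaller by a factor exponential in $d$.

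The cause is a single small configuration. Two points at relative distance $\varepsilon$ cost a factor $\varepsilon^d$ in probability. Their own scores drop by only $\log\log(1/\varepsilon)$. However, every point that has this pair as its two nearest neighbors gains $\log(1/\varepsilon)$, and there is room for $\tau_d$ such points. We call this configuration a *hub*. Most of our work goes into showing that, on flat data, other configurations cannot do better.

### A. Related Work

L2N2 belongs to the family of ratio estimators that includes the Levina–Bickel estimator [2] and TwoNN [3]. Penrose and Yukich [4] proved laws of large numbers and central limit theorems for such statistics on manifolds. Lim, Bobrowski and Skraba [5] extended universal limits for scale-invariant functionals to triangulable spaces. These results describe typical behavior.

The closest work on error probabilities is by Farahmand, Szepesvári and Audibert [6]. They gave exponential upper bounds for a different ratio estimator, with unspecified dimension-dependent constants. Benkő et al. [7] proposed a median version of that estimator. Under bounds on the reach, the minimax error probability is superexponentially small in $n$ [8].

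Large deviations for spatial functionals were developed by Schreiber and Yukich [9]. Chatterjee and Harel [10] and Hirsch and Willhalm [11] showed that a localized structure can determine an upper tail: a clique in the first case, and long edges in the second. Kissing numbers are known to bound degrees in nearest-neighbor graphs [12], and the strict version appears in the study of minimum spanning trees [13]. Quemy [14] observed empirically that hubs inflate dimension estimates for token embeddings. We know of no earlier determination of the moment threshold or the error exponent of L2N2.

### B. Context and Contributions

In nearest-neighbor theory, the kissing number usually enters as a worst-case constant in an upper bound. For L2N2 it gives the true answer. Our contributions are as follows.

- We prove a lower bound on the error probability for every $C^1$ manifold, every density, and every choice of the two neighbor ranks.
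- We match this bound, for large $d$, for flat data with an almost everywhere continuous density.
- For the first two neighbors and $d\ge3$, we find the exact moment threshold for flat data. For bounded, compactly supported densities on $C^1$ manifolds, we locate it within a factor of two for the truncated estimator used in the proofs of [1].

Here *flat* means that the density is bounded and compactly supported on a $d$-plane. An example shows that the upper bounds for the untruncated estimator cannot hold on all manifolds.

Section II fixes notation. Section III states and proves the results, and Section IV discusses their consequences. The Appendix collects the facts we need about kissing numbers.

## II. NN-Ratio Estimation and Kissing Numbers

Let $\mathcal M\subset\mathbb R^D$ be an embedded $d$-dimensional $C^1$ manifold without boundary, not necessarily compact. Let $\mu$ be a probability measure on $\mathcal M$ with density $f$, and let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from $\mu$. We write $B_s(x)$ for the closed Euclidean ball, and $\omega_d$ for the volume of the unit ball in $\mathbb R^d$. In the flat case we identify $\mathcal M$ with $\mathbb R^d$.

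Fix $k>j\ge1$ and put $q=k-j$. Let $R_l(x,\mathcal X)$ be the distance from $x$ to its $l$-th nearest neighbor in $\mathcal X\setminus\{x\}$. Following [1], define
$$
L(x,\mathcal X)=-\log\log\frac{R_k(x,\mathcal X)}{R_j(x,\mathcal X)}\in(-\infty,\infty],\qquad L_i=L(X_i,\mathcal X_n),\qquad \bar L=\frac1n\sum_{i=1}^nL_i .
$$

For $\mu$-a.e. $x$, Lebesgue differentiation gives $\mu(B_s(x))\sim f(x)\omega_ds^d$ as $s\to0$. Given $X_1=x$, the vector $(nf(x)\omega_dR_l^d)_{l\le k}$ therefore converges in law to the arrival times $(\Gamma_l)_{l\le k}$ of a unit-rate Poisson process. Hence $L_1$ converges in law to
$$
\xi=\log d-\log\log(\Gamma_k/\Gamma_j),\qquad m_d:=\mathbb E\xi=\log d+C_{k,j},
$$
where $C_{k,j}$ does not depend on $d$. With its limiting coefficients, the L2N2 estimator is
$$
\widehat d=\exp(\bar L-C_{k,j}).
$$
For $r>0$, call $X_i$ *active* if $R_k(X_i,\mathcal X_n)\le r$. The truncated estimator $\widehat d_r$ is obtained by replacing the scores of inactive points by zero.

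The *kissing number* $\kappa_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise distances at least $1$. The *strict kissing number* $\tau=\tau_d$ is defined in the same way with distances greater than $1$, that is, angles greater than $60^\circ$. As explained in the Appendix,
$$
\kappa_d/2\le\tau_d\le\kappa_d\le3^d,\qquad \tau_d\ge2^{(0.207-o(1))d},\qquad \tau_3=\kappa_3=12,\qquad \tau_d\ge3d\ \ (d\ge3).
$$
The constant that controls the tails is
$$
\Theta=\frac{(k-j)\,d}{j\,\tau_d}.
$$

## III. Theoretical Analysis

**Theorem III.1.** *Let $d\ge3$, $(k,j)=(2,1)$ and $\theta>0$.*

*(a) If $\theta\ge d/\tau_d$ and $n\ge\tau_d+2$, then $\mathbb E\,\widehat d^{\,\theta n}=\mathbb E\,\widehat d_r^{\,\theta n}=\infty$ for every $\mathcal M$, $f$ and $r>0$.*

*(b) If $\theta<d/\tau_d$ and the data are flat, then $\mathbb E\,\widehat d^{\,\theta n}\le C^n$ for all $n\ge3$.*

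*(c) Suppose that $f$ is bounded with compact support in $\mathcal M$. There is $r_0>0$ such that, if $\theta<d/\kappa_d$ and $r\le r_0$, then $\mathbb E\,\widehat d_r^{\,\theta n}\le C^n$ for all $n\ge3$.*

*In (b) and (c), the constant $C$ does not depend on $n$.*

**Theorem III.2.** *Fix $k>j\ge1$.*

*(a) For every $d\ge1$, every $\mathcal M$ and $f$, and every $t>0$,*
$$
\liminf_{n\to\infty}\frac1n\log\mathbb P(\bar L\ge m_d+t)\ge-\Theta t .
$$

*(b) There is $d_0=d_0(k)$ such that the following holds for $d\ge d_0$, with $\eta=\tau_d^{-1/4}$. If the data are flat and $f$ is almost everywhere continuous, then for every $t>0$,*
$$
\limsup_{n\to\infty}\frac1n\log\mathbb P(\bar L\ge m_d+t)\le-(1-3\eta)\,\Theta\,(t-\eta),
$$
*and*
$$
\limsup_{n\to\infty}\frac1n\log\mathbb P\Big(\bar L\le m_d-\frac1{2d}\Big)\le-d^{-9}.
$$

**Corollary III.3.** *Let $P_n$ be the probability that $\widehat d$ does not round to $d$. For every $\mathcal M$ and $f$,*
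$$
P_n\ge\exp\Big(-\frac{k-j}{2j\tau_d}\,n-o(n)\Big).
$$
*Under the assumptions of Theorem III.2(b), with $d_0$ large enough,*
$$
P_n\le\exp\Big(-\Big(1-\frac1d\Big)\frac{k-j}{2j\tau_d}\,n+o(n)\Big).
$$

**Remark 1.** (1) For flat three-dimensional data, $(k,j)=(2,1)$ and $n\ge14$, the moment of order $p>0$ is finite exactly when $p<n/4$. Since $\tau_3=\kappa_3$, the same holds for the truncated estimator on any three-dimensional manifold, in the setting of Theorem III.1(c).

(2) For flat data, $(k,j)=(2,1)$ and fixed $d\ge3$, Markov's inequality gives $\mathbb P(\bar L\ge m_d+t)\le e^{-n(\theta t-C_\theta)}$ for all $n\ge 3$ and all $0<\theta<\Theta$. So the slope in Theorem III.2(a) is exact as $t\to\infty$.

(3) For $(k,j)=(2,1)$ the error exponent never exceeds $1/\kappa_d$. In dimension $24$, for example, it is at most $1/196560$.

We need some notation for the upper bounds. The *block* $\mathcal B_i$ is the set of the $q+1$ neighbors of $X_i$ with ranks $j,\dots,k$. Let $y\ne z$ belong to $\mathcal B_i$, and let $s$ be the distance from $X_i$ to the hyperplane bisecting $y$ and $z$. Then $R_k^2-R_j^2\ge2|y-z|s$. Since $\log(R_k/R_j)\ge\frac12(1-R_j^2/R_k^2)$, we get
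$$
e^{L_i}\le\frac{R_k}{|y-z|}\cdot\frac{R_k}{s}.\tag{3.1}
$$
A large score thus requires a collapsed block or a point near a bisector.

We treat two settings together:

- **(F)** The data are flat, $r=\infty$, and $\nu=\tau_d$.
- **(C)** The density is bounded with compact support, $r\le r_0$, and $\nu=\kappa_d$.

Let $\mathcal K$ be the closed neighborhood of $\operatorname{supp}f$ in $\mathcal M$ of radius $\operatorname{diam}(\operatorname{supp}f)$ in (F), and of radius $r_0$ in (C). For small $r_0$, the set $\mathcal K$ is compact, and the following hold uniformly for $p\in\mathcal K$ and $s\le r$.

- **(G1)** At most $\nu$ points of $\mathcal M\cap B_r(p)$ have pairwise angles greater than $60^\circ$ at $p$.
- **(G2)** The volume of $\mathcal M\cap B_s(p)$ is comparable to $s^d$.
- **(G3)** For distinct $y,z\in\mathcal M\cap B_{2r}(p)$, the part of $\mathcal M\cap B_s(p)$ within distance $u$ of their bisector has volume at most $Cus^{d-1}$.

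These are clear in (F). In (C), the manifold coincides in $B_{2r_0}(p)$ with a graph over $T_p\mathcal M$ whose Lipschitz constant tends to zero uniformly with $r_0$. This gives (G2). It also gives (G3), because the normal $y-z$ of the bisector is almost tangent. Finally, by compactness of the sphere, slightly relaxing the angle $60^\circ$ does not allow more than $\kappa_d$ directions in $\mathbb R^d$. This gives (G1).

The proofs have five steps.

**Step 1:** Build a hub and control its effect on the rest of the sample.

**Lemma III.4.** *Let $g=j\tau+q+1$. For every $\mathcal M$ and $f$ there are $c,C,\sigma_0>0$ and a bounded set $\mathcal G$ with $\mu(\mathcal G)>0$ such that the following holds for $z\in\mathcal G$ and $0<\sigma,\varepsilon\le\sigma_0$. Let $\mathcal H$ consist of $z$ and $g-1$ independent points with law $\mu$. On an event of probability at least $c\,\sigma^{d(g-1)}\varepsilon^{dq}$, we have $\mathcal H\subset B_{2\sigma}(z)$, and every finite set $\mathcal Y$ with $\operatorname{dist}(z,\mathcal Y)\ge10\sigma$ satisfies*
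$$
\sum_{x\in\mathcal H}L(x,\mathcal H\cup\mathcal Y)\ge j\tau\log\frac1\varepsilon-(q+1)\log\log\frac1\varepsilon-C.\tag{3.2}
$$
*If also $|\mathcal Y|>k$, then for all $y\in\mathcal Y$,*
$$
L(y,\mathcal H\cup\mathcal Y)\ge\min\Big\{L(y,\mathcal Y),\ \log\frac{\operatorname{dist}(z,\mathcal Y)}{5\sigma}\Big\}.\tag{3.3}
$$
*For fixed $z$ and $\sigma$, the events for distinct values $\varepsilon=2^{-l}$ are disjoint.*

**Step 2:** Charge all collapsed blocks to one spanning forest. Given a symmetric weight $w(y,z)\ge0$, let $W$ be the largest total weight of a forest on $\mathcal X_n$.

**Lemma III.5.** *(a) In (F) or (C), if $j\nu\ge q(q+1)(q+2)$, then almost surely*
$$
\sum_{i\text{ active}}\ \min_{y\ne z\in\mathcal B_i}w(y,z)\le\frac{j\nu}{q}\,W.
$$
*(b) For any i.i.d. sample and $\lambda>0$, we have $\mathbb Ee^{\lambda W}\le\exp(n^2\pi_\lambda/2)$, where*
$$
\pi_\lambda=\sup_y\mathbb E\big[e^{\lambda w(y,X_1)}\mathbf 1\{w(y,X_1)>0\}\big]
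$$
*and $y$ ranges over the support of the sampling law.*

**Step 3:** Show that points near bisectors do not lower the threshold.

**Lemma III.6.** *In (F) or (C), take $(k,j)=(2,1)$ and $w(y,z)=\log_+(n^{-1/d}/|y-z|)$. Put $r_i=\min\{R_1(X_i,\mathcal X_n),r\}$, and let $s_i$ be the distance from $X_i$ to the bisector of its two nearest neighbors. If $0<\lambda<d$ and $0<\theta<1/3$, then for all $n\ge3$,*
$$
\mathbb E\Big[e^{\lambda W}\prod_{i\text{ active}}\max(1,r_i/s_i)^\theta\Big]\le C^n .
$$

**Step 4:** Control bounded scores with constants that do not depend on $d$.

**Lemma III.7.** *For every $\mathcal M$ and $f$, every monotone $\phi:(-\infty,\infty]\to[0,1]$, and $0<\lambda\le1/4$,*
$$
\limsup_{n\to\infty}\frac1n\log\mathbb E\exp\Big(\lambda\sum_i\phi(L_i)\Big)\le\lambda\,\mathbb E\phi(\xi)+C_k\lambda^{3/2},
$$
*where $C_k$ depends only on $k$.*

**Step 5:** Control the extreme scores explicitly for large $d$. Put $T=10d$ and $\chi(u)=\max\{-3T,\min\{u,3T\}\}$.

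**Lemma III.8.** *Under the assumptions of Theorem III.2(b), for all large $n$ there are random variables $W,V\ge0$ such that almost surely*
$$
-W-e^{-2d}n\ \le\ n\bar L-\sum_i\chi(L_i)\ \le\ \frac d\Theta W+V+e^{-2d}n,
$$
*and, for $0<\lambda<d$,*
$$
\frac1n\log\mathbb Ee^{\lambda W}\le\frac{e^{-10d^2}}{1-\lambda/d},\qquad\frac1n\log\mathbb E\exp(2^{-k-2}V)\le e^{-8d}.
$$

### A. Proofs

*Proof of Theorem III.1.* (a) It suffices to take $\theta=d/\tau$. Here $g=\tau+2$. Let $z=X_1$ and $\mathcal Y=\{X_{g+1},\dots,X_n\}$. Fix $\sigma\le\min(\sigma_0,r/4)$ so small that the following event has positive probability: $z\in\mathcal G$, and the points of $\{z\}\cup\mathcal Y$ lie in a fixed large ball and are at least $10\sigma$ apart.

Apply Lemma III.4 to $X_2,\dots,X_g$ with $\varepsilon=2^{-l}$. All points of $\mathcal H$ are active. Each point of $\mathcal Y$ has $R_1\ge8\sigma$ and bounded $R_2$, so its score is bounded below uniformly in $l$. We obtain disjoint events of probability at least $c2^{-ld}$ on which both $\widehat d^{\,n}$ and $\widehat d_r^{\,n}$ are at least $c2^{l\tau}l^{-2}$. Both moments are therefore at least $c'\sum_{l\ge l_0}l^{-2\theta}$. This diverges because $\theta\le1/3$.

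(b), (c) Use the notation of Lemma III.6, and write $\mathcal B_i=\{y_i,z_i\}$ for active $i$. If $R_2>2R_1$, then $e^{L_i}<2$. Otherwise we use (3.1). In both cases,
$$
e^{L_i}\le4\max(1,n^{1/d}r_i)\;e^{w(y_i,z_i)}\max(1,r_i/s_i).
$$
The open balls of radii $r_i/2$ about the $X_i$ are disjoint, so $\sum_ir_i^d\le C$ by (G2). Hence
$$
\prod_i\max(1,n^{1/d}r_i)\le\exp\Big(n\sum_ir_i^d\Big)\le C^n.
$$
Since $\nu\ge6$, Lemma III.5(a) gives $\sum_{i\text{ active}}w(y_i,z_i)\le\nu W$. Now apply Lemma III.6 with $\lambda=\theta\nu<d$, noting that $\theta<d/\nu\le1/3$. ∎

*Proof of Theorem III.2.* (a) There are compact sets $K$ on which $f$ is bounded and whose measure is arbitrarily close to $1$. Conditioning the sample to lie in $K$ costs a factor $\mu(K)^n$. So we may assume that $f$ is bounded with compact support.

Then $\mathbb P(n^{1/d}R_1(X_1,\mathcal X_n)\le u)\le Cu^d$. For $s$ up to its diameter, the support is covered by $Cs^{-d}$ sets of diameter $s$, and each contains at most $k$ sample points with $R_k>s$. Thus $\mathbb P(n^{1/d}R_k(X_1,\mathcal X_n)>u)\le Cu^{-d}$. It follows that $\mathbb Ee^{-L_1}\le\mathbb E\log(R_k/R_1)$ is bounded in $n$. The negative part of $L_1$ is therefore uniformly integrable, and $\mathbb E\min(L_1,M)\to\mathbb E\min(\xi,M)$ for every $M$.

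Fix $\zeta>0$ and let $\mathcal Y=\mathcal X_{n-g}$. For a large constant $M$ and all large $n$, the variable
$$
Y=\frac1{n-g}\sum_{y\in\mathcal Y}\min\{L(y,\mathcal Y),M\}
$$
satisfies $Y\le M$ and $\mathbb EY\ge m_d-\zeta/2$. So $\mathbb P(Y\ge m_d-\zeta)$ is bounded away from zero. With $z=X_{n-g+1}$, the same holds for the event
$$
\{Y\ge m_d-\zeta,\quad z\in\mathcal G,\quad\operatorname{dist}(z,\mathcal Y)\ge n^{-2}\},
$$
because the first two conditions are independent and the third fails with probability $O(n^{1-2d})$.

Apply Lemma III.4 to the remaining points, with
$$
\sigma=n^{-3},\qquad\varepsilon=\exp\big(-n(t+2\zeta)/(j\tau)\big).
$$
For large $n$, (3.2) and (3.3) give
$$
n\bar L\ge(n-g)(m_d-\zeta)+n(t+2\zeta)-O(\log n)\ge n(m_d+t).
$$
This occurs with probability at least $n^{-O(1)}\varepsilon^{dq}=n^{-O(1)}e^{-\Theta(t+2\zeta)n}$. Let $\zeta\to0$.

(b) The number $\mathbb Ee^{|\xi-\log d|/2}$ is finite and independent of $d$. Hence $|\mathbb E\chi(\xi)-m_d|\le e^{-2d}$ for large $d$. Applying Lemma III.7 to $(3T\pm\chi)/(6T)$ gives, for $|s|\le1/(24T)$,
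$$
\limsup_{n\to\infty}\frac1n\log\mathbb E\exp\Big(s\sum_i\chi(L_i)\Big)\le sm_d+|s|e^{-2d}+C_k(d|s|)^{3/2}.\tag{3.4}
$$

Put $\theta=(1-3\eta)\Theta$. Use the upper bound of Lemma III.8, and apply Hölder's inequality to the factors containing $\sum_i\chi(L_i)$, $W$ and $V$, with exponents $1/\eta$, $1/(1-2\eta)$ and $1/\eta$. The coefficient of $W$ becomes $d(1-3\eta)/(1-2\eta)\le d(1-\eta)$. The other two coefficients equal $\theta/\eta$, which is exponentially small in $d$. Therefore
$$
\limsup_{n\to\infty}\frac1n\log\mathbb Ee^{\theta n(\bar L-m_d)}\le2\theta e^{-2d}+C_k\eta\Big(\frac{d\theta}\eta\Big)^{3/2}+\frac{e^{-10d^2}}\eta+e^{-8d}.
$$
The second term is $\theta\eta\cdot O_k(d^2\tau^{-1/8})$. The others are $o(\theta\eta)$ because $\tau\le3^d$. So the right side is at most $\theta\eta$ for $d\ge d_0(k)$, and Markov's inequality gives the first bound.

For the second bound take $s=d^{-7}$. The lower bound of Lemma III.8, the Cauchy–Schwarz inequality and (3.4) give
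$$
\limsup_{n\to\infty}\frac1n\log\mathbb Ee^{-sn(\bar L-m_d)}\le C_kd^{-9}.
$$
Markov's inequality now gives the rate $-\frac12d^{-8}+C_kd^{-9}$, which is at most $-d^{-9}$ for large $d$. ∎

*Proof of Corollary III.3.* We have $\widehat d>d+\frac12$ exactly when $\bar L>m_d+t_d$, where
$$
t_d=\log\Big(1+\frac1{2d}\Big)\in\Big[\frac1{2d}-\frac1{8d^2},\ \frac1{2d}\Big).
$$
The lower bound follows from Theorem III.2(a) with $t=1/(2d)$. Also, $\widehat d\le d-\frac12$ implies $\bar L\le m_d-\frac1{2d}$. The upper bound follows from Theorem III.2(b) with $t=t_d$, since $\eta$ and $\Theta$ are exponentially small in $d$. ∎

*Proof of Lemma III.4.* Choose $0<\delta\le1/(10q)$ and unit vectors $u_1,\dots,u_\tau\in\mathbb R^d$ with pairwise distances greater than $1+4\delta$. Using a measurable orthonormal frame, regard them as tangent vectors at $z$.

At $\mu$-a.e. $z$, Lebesgue differentiation gives $\mu(B_{\delta s}(z+su))\sim f(z)\omega_d(\delta s)^d$, uniformly over tangent vectors with $|u|\le1$. Hence there are $c>0$, $\sigma_0\le\delta/2$ and a bounded set $\mathcal G$ of positive measure on which all these balls have measure at least $cs^d$ for $s\le\sigma_0$.

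Assign the $g-1$ random points as follows.

- For $l=1,\dots,q$, one point lies in $B_{\delta\varepsilon\sigma}(z+\varepsilon\sigma(l/q)u_1)$. These points and $z$ form the *core*.
- For $a=1,\dots,\tau$, a group of $j$ points lies in $B_{\delta\sigma}(z+\sigma u_a)$. These are the *satellites*.

This event has the required probability. The last core point is at distance between $(1-\delta)\varepsilon\sigma$ and $(1+\delta)\varepsilon\sigma$ from $z$, which gives disjointness.

A satellite is within $2\delta\sigma$ of the other $j-1$ members of its group. Its distances to the core lie in $[(1-2\delta)\sigma,(1+2\delta)\sigma]$, and all other points are farther away. Its neighbors of ranks $j,\dots,k$ are therefore exactly the core. The core has diameter at most $(1+2\delta)\varepsilon\sigma$, so $R_k/R_j\le1+2\varepsilon$, and the score is at least $\log(1/(2\varepsilon))$.

A core point has $R_j\ge\delta\varepsilon\sigma$ and $R_k\le2\sigma$, so its score is at least $-\log\log(\varepsilon^{-2})$. Summing proves (3.2).

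For $y\in\mathcal Y$, let $a$ and $a'$ be the least and greatest distances from $y$ to $\mathcal H$. If $R_j(y,\mathcal Y)\le a$, then adding $\mathcal H$ leaves $R_j$ unchanged and does not increase $R_k$, so the score does not decrease. Otherwise the new distances satisfy $a\le R_j\le R_k\le a'$, because $|\mathcal H|\ge k$. Since $a'/a\le1+5\sigma/\operatorname{dist}(z,\mathcal Y)$, this proves (3.3). ∎

*Proof of Lemma III.5.* (a) We first recall the greedy degree bound (cf. [12]).

**(D)** Let $p\in\mathcal K$, and let $P\subset\mathcal M\cap B_r(p)\setminus\{p\}$ be finite. If each ball $B_{|x-p|}(x)$, $x\in P$, contains at most $j-1$ other points of $P$, then $|P|\le j\nu$.

To see this, select the point $x$ farthest from $p$, delete the at most $j$ points in its ball, and repeat. Any two selected points satisfy $|x-x'|>\max(|x-p|,|x'-p|)$, so their angle at $p$ exceeds $60^\circ$. Now use (G1).

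By (G3), almost surely no sample point has two neighbors at the same distance at most $r$. For nonempty $S\subset\mathcal X_n$, let $e(S)$ count the active points whose block lies in $S$. We claim that
$$
e(S)\le\frac{j\nu}q(|S|-1).\tag{3.5}
$$

Fix $y\in S$, and consider the active points $x\notin S$ whose block lies in $S$ and contains $y$. Every neighbor of $x$ in $B_{|x-y|}(x)\setminus S$ has rank below $j$. By (D), there are at most $j\nu$ such points $x$. Summing over $y$ shows that points outside $S$ contribute at most $j\nu|S|/(q+1)$ to $e(S)$.

If $|S|\le q$, then $e(S)=0$. If $|S|=q+1$, no point of $S$ contributes, so $e(S)\le j\nu$. If $|S|\ge q+2$, then
$$
|S|\le(q+2)(|S|-q-1)\le\frac{j\nu(|S|-q-1)}{q(q+1)}.
$$
Adding $j\nu|S|/(q+1)$ to both sides gives (3.5).

For $u\ge0$, join the sample points $y,z$ whenever $w(y,z)>u$, and let $c(u)$ be the number of components. A block whose minimum weight exceeds $u$ lies in one component. By (3.5), at most $(j\nu/q)(n-c(u))$ active points have such a block. Kruskal's algorithm gives $W=\int_0^\infty(n-c(u))\,du$. Integrating over $u$ proves (a).

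(b) We have
$$
e^{\lambda W}\le\sum_F\prod_{\{a,b\}\in F}e^{\lambda w(X_a,X_b)}\mathbf 1\{w(X_a,X_b)>0\},
$$
where $F$ ranges over the forests on $\{1,\dots,n\}$. Integrating out leaves one at a time bounds the expectation of each product by $\pi_\lambda^{|F|}$. The sum is at most $(1+\pi_\lambda)^{\binom n2}$. ∎

*Proof of Lemma III.6.* We average over perturbations that preserve every distance up to a bounded factor. These change $W$ by only $O(n)$, but they move points off the bisectors.

*Perturbation.* Write $\Phi(\mathbf x)$ for the product in the lemma, evaluated at a configuration $\mathbf x\in(\operatorname{supp}f)^n$ of distinct points. Since $f$ is bounded, it suffices to bound $\int e^{\lambda W}\Phi\,d\mathbf x$. Define
$$
N(\mathbf x)=\prod_i\big(\mathcal M\cap B_{r_i/4}(x_i)\big),\qquad N^*(\mathbf x')=\prod_i\big(\mathcal M\cap B_{r_i'/2}(x_i')\big),
$$
where primes denote quantities computed from $\mathbf x'$. For $\mathbf x'\in N(\mathbf x)$,
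$$
\tfrac12|x_a-x_b|\le|x_a'-x_b'|\le\tfrac32|x_a-x_b|\quad\text{for all }a,b.\tag{3.6}
$$
Thus $r_i/2\le r_i'\le3r_i/2$ and $\mathbf x\in N^*(\mathbf x')$. Also $W(\mathbf x)\le W(\mathbf x')+n$, and the volumes satisfy $|N^*(\mathbf x')|\le C^n|N(\mathbf x)|$ by (G2). Insert an average over $\mathbf x'\in N(\mathbf x)$ and use Fubini's theorem:
$$
\int e^{\lambda W}\Phi\,d\mathbf x\le C^n\int_{\mathcal K^n}e^{\lambda W(\mathbf x')}J(\mathbf x')\,d\mathbf x',\qquad J(\mathbf x')=\frac1{|N^*(\mathbf x')|}\int_{\{\mathbf x:\ \mathbf x'\in N(\mathbf x)\}}\Phi\,d\mathbf x.
$$
For the uniform law on $\mathcal K$ we have $\pi_\lambda\le C/n$, because $\lambda<d$. Lemma III.5(b) gives $\int_{\mathcal K^n}e^{\lambda W}\le C^n$. It remains to show that $J(\mathbf x')\le C^n$.

The *type* of $\mathbf x$ is the directed graph with arcs from each active index to its two nearest neighbors. Fix $\mathbf x'$. We show that at most $C^n$ types occur in $J(\mathbf x')$, and that each contributes at most $C^n$.

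*Counting types.* We use the compressed quadtree of $\mathbf x'$ (see [15]). Call a half-open dyadic cube of $\mathbb R^D$ *branching* if at least two of its children contain points of $\mathbf x'$. There are fewer than $n$ branching cubes.

Suppose that $x_l$ is the neighbor of rank $p\in\{1,2\}$ of an active point $x_i$. Let $b$ be the largest power of two with $b\le\frac23R_p(x_i',\mathbf x')$. By (3.6), $|x_i-x_l|\ge b$ and $|x_i'-x_l'|\le9b$. To encode $l$, first name the dyadic cube of side $b$ containing $x_l'$. There are $O(1)$ choices. Then descend until $x_l'$ is isolated, naming a child each time the current cube is branching.

Each branching cube $Q$, of side $s$ say, is used by only $O(1)$ arcs. Indeed, if the arc $i\to l$ uses $Q$, then $r_l'\le\sqrt D\,s$, so $x_l$ is within $\sqrt D\,s$ of $Q$. Also $|x_i-x_l|\ge s$. The open ball $U_i$ of radius $R_2(x_i,\mathbf x)$ about $x_i$ therefore contains an open ball of radius $s$ with $x_l$ on its boundary. This smaller ball lies within $O(s)$ of $Q$. By the argument for (D), applied in $\mathbb R^D$, almost every point lies in at most $2\tau_D$ of the $U_i$. Comparing volumes proves the claim.

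Given $\mathbf x'$, the type is thus determined by the set of active indices and a word of length $O(n)$ over a bounded alphabet. So there are at most $C^n$ types.

*One type.* Fix a type. Define $s_i$ on all of $N^*(\mathbf x')$ using the two neighbors that the type prescribes, and put $\psi_i=\max(1,2r_i'/s_i)^\theta$. The contribution of the type is at most $\mathbb E^*\prod_{i\text{ active}}\psi_i$, where $\mathbb E^*$ is the uniform average over $N^*(\mathbf x')$. The coordinates are independent under $\mathbb E^*$.

Color the active indices in increasing order with three colors, giving each a color different from those of its previously colored out-neighbors. No directed cycle is monochromatic, as one sees from its largest index. By Hölder's inequality,
$$
\mathbb E^*\prod_{i\text{ active}}\psi_i\le\prod_I\Big(\mathbb E^*\prod_{i\in I}\psi_i^3\Big)^{1/3},
$$
where $I$ ranges over the color classes.

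A nonempty class contains an index $i$ that receives no arc from that class. The variable $x_i$ then occurs only in the factor $\psi_i^3$. The two prescribed neighbors lie in $B_{2r}(x_i')$. By (G2) and (G3), the conditional probability that $s_i\le ur_i'$ is at most $Cu$. Since $3\theta<1$, integrating out $x_i$ costs a constant. Remove $i$ from the class and repeat. The total is at most $C^n$. ∎

*Proof of Lemma III.7.* We compare the sum with a hold-out sum, an idea due to Devroye and Wagner [16]. We use the bounded differences inequality [17] in the following form. If a function $F$ of independent variables changes by at most $c_i$ when the $i$-th variable is replaced, then $\log\mathbb Ee^{F-\mathbb EF}\le\frac18\sum_ic_i^2$.

By Lusin's theorem, $f$ restricts to a continuous positive function on some compact set $K$ with $\mu(K)\ge1-\lambda$. Put $A=\lambda^{-1/4}$, and for $x\in K$ define $\varrho(x)$ by $nf(x)\omega_d\varrho(x)^d=A$. Let $\psi(x,\mathcal Y)=\phi(L(x,\mathcal Y))$ if $x\in K$ and $R_k(x,\mathcal Y)\le\varrho(x)$, and let $\psi(x,\mathcal Y)=1$ otherwise. Set
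$$
\Psi(\mathcal Y)=\int\psi(x,\mathcal Y)\,\mu(dx).
$$

Adding or deleting a point $y$ affects $\psi(x,\cdot)$ only if $x\in K$ and $|x-y|\le\varrho(x)$. This set of $x$ has diameter $O(n^{-1/d})$, so $f$ is constant on it up to a factor $1+o(1)$. Its measure is therefore at most $2A/n$ for large $n$, uniformly in $y$. Replacing one point changes $\Psi$ by at most $4A/n$.

Let $S$ be a uniformly random subset of $\{1,\dots,n\}$ of size $m=\lceil\sqrt\lambda\,n\rceil$, and put $\mathcal Y_S=\{X_i:i\notin S\}$. Given $i\in S$, the probability that $S$ contains one of the $k$ nearest neighbors of $X_i$ (with ties broken by index) is at most $km/n$. Hence
$$
\sum_i\phi(L_i)\le km+\mathbb E_S\Big[\frac nm\sum_{i\in S}\psi(X_i,\mathcal Y_S)\Big].
$$
Apply Jensen's inequality in $S$. Then apply bounded differences, first to the points in $S$ given $\mathcal Y_S$, and next to $\Psi(\mathcal Y_S)$. We obtain
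$$
\log\mathbb E\exp\Big(\lambda\sum_i\phi(L_i)\Big)\le\lambda km+\frac{\lambda^2n^2}{8m}+2\lambda^2A^2n+\lambda n\,\mathbb E\Psi(\mathcal Y_S).
$$
The first three terms are $O_k(\lambda^{3/2}n)$. Since $|\mathcal Y_S|/n\to1-\sqrt\lambda\ge1/2$, the convergence in Section II gives
$$
\limsup_{n\to\infty}\mathbb E\Psi(\mathcal Y_S)\le\mathbb E\phi(\xi)+\lambda+\mathbb P(\Gamma_k\ge A/2).
$$
The last probability is at most $4k(k+1)\sqrt\lambda$. ∎

*Proof of Lemma III.8.* We measure distances in a local unit, so that the final constants do not depend on $f$. Let $h(x)=\sup_yf(y)e^{-\Lambda|x-y|}$. Then $h\ge f$, and $\log h$ is $\Lambda$-Lipschitz. As $\Lambda\to\infty$, $h$ decreases to $f$ at every continuity point of $f$. By dominated convergence we can fix $\Lambda$ with $\int h\le2$. Define
$$
\rho(x)=(n\omega_dh(x))^{-1/d},\qquad a_i=\log_+\frac{R_k(X_i,\mathcal X_n)}{\rho(X_i)},\qquad w(y,z)=\Big(\log\frac{\min\{\rho(y),\rho(z)\}}{|y-z|}-T\Big)_+ .
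$$
Let $W$ be the corresponding maximum forest weight. With $s$ the distance from $x$ to the bisector of $y$ and $z$, put
$$
b(x,y,z)=\log\frac{\rho(y)}s-d\log_+\frac{|x-y|}{\rho(y)}-2\Lambda|x-y|.
$$
Choose distinct $y_i,z_i\in\mathcal B_i$ minimizing $w$, with $y_i$ the closer one to $X_i$. Set $V=\sum_i(b(X_i,y_i,z_i)-T)_+$.

*Deterministic bounds.* No point lies in more than $k$ of the open balls of radii $R_k(X_i,\mathcal X_n)/2$ about the $X_i$. Otherwise the center of the largest such ball would have $k$ neighbors closer than its $R_k$. It follows that, for each fixed $u>0$, only $O(1)$ points have $R_k>u$. In particular $\sum_iR_k(X_i,\mathcal X_n)=o(n)$, uniformly over samples.

If $R_k\le1/\Lambda$, then $h\ge h(X_i)/2$ on the $i$-th ball. Integrating $h$ over these balls gives
$$
\sum_{i:\,R_k\le1/\Lambda}e^{da_i}\le n+4k2^dn\le5k2^dn.\tag{3.7}
$$
The remaining $O(1)$ points have $a_i=O(\log n)$.

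By (3.1) and the Lipschitz property of $\log\rho$,
$$
L_i\le(d+2)a_i+T+w(y_i,z_i)+b(X_i,y_i,z_i)+(d+4)\Lambda R_k .
$$
We have $((d+2)a_i-T)_+\le3e^{da_i-T/3}$. For large $d$, (3.7) and Lemma III.5(a) therefore give
$$
\sum_i(L_i-3T)_+\le\frac d\Theta W+V+15k2^de^{-T/3}n+o(n).
$$

In the other direction, let $X_i^*$ be the nearest neighbor of $X_i$. Then
$$
(-L_i-3T)_+\le e^{-3T}\log\frac{R_k}{R_1}\le e^{-3T}\big(a_i+T+w(X_i,X_i^*)+\Lambda R_k\big).
$$
The edges $\{X_i,X_i^*\}$ form a forest, each being listed at most twice. Thus
$$
\sum_i(-L_i-3T)_+\le W+e^{-3T}(5k2^d+T)n+o(n).
$$
Since $T=10d$, these estimates give the two-sided bound in the lemma, for large $d$ and then large $n$.

*The variable $W$.* For large $n$ and $y\in\operatorname{supp}f$, we have $f\le2h(y)$ on $B_{\rho(y)}(y)$. Polar coordinates give
$$
\pi_\lambda\le\sup_y\frac{2h(y)\omega_d\rho(y)^de^{-dT}}{1-\lambda/d}=\frac{2e^{-dT}}{n(1-\lambda/d)}.
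$$
Now apply Lemma III.5(b).

*The variable $V$.* Fix $\mathcal Y\subset\operatorname{supp}f$ with $2\le|\mathcal Y|\le n$. Write $b(x,\mathcal Y)=b(x,y,z)$, where $y$ and $z$ are the nearest and second nearest points of $\mathcal Y$ to $x$. We claim that
$$
\mu\{x:b(x,\mathcal Y)>u\}\le d\,2^{d+1}e^{-u}.\tag{3.8}
$$

Consider the Voronoi cell of $y$, and put $\rho_l=2^l\rho(y)$. Suppose that $x$ lies in this cell, that $\rho_{l-1}<|x-y|\le\rho_l$ with $l\ge1$, and that $b(x,\mathcal Y)>u$. Then
$$
f(x)\le h(y)e^{\Lambda\rho_l},\qquad s<\delta_l:=\rho(y)\,e^{-u}\,2^{-(l-1)d}e^{-\Lambda\rho_l}.
$$
The intersection of the cell with $B_{\rho_l}(y)$ is convex and lies on one side of the bisector, so $x$ is within $\delta_l$ of its boundary. A convex subset of $B_{\rho_l}(y)$ has surface area at most $d\omega_d\rho_l^{d-1}$. Its inner collar of width $\delta_l$ therefore has volume at most $\delta_l\,d\omega_d\rho_l^{d-1}$. So these points $x$ have measure at most $(d/n)2^{d-l}e^{-u}$.

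For $|x-y|\le\rho(y)$ we have $f(x)\le2h(y)$ and $s<\rho(y)e^{-u}$, so the same bound holds with $l=0$. Summing over $l$ and $y$ proves (3.8).

Put $\beta(x,\mathcal Y)=(b(x,\mathcal Y)-T)_+$, with $\beta=0$ when $|\mathcal Y|<2$. Integrating (3.8) gives
$$
\int e^{\beta(x,\mathcal Y)/2}\mu(dx)\le1+d\,2^{d+1}e^{-T}\le1+e^{-8d}.
$$
Color the sample points red or blue by independent fair coins. With probability $2^{-k-1}$, the point $X_i$ is red and $y_i,z_i$ are the only blue points among its $k$ nearest neighbors. In that case they are its two nearest blue points. Hence
$$
2^{-k-1}V\le\mathbb E_{\rm colors}\sum_{i\text{ red}}\beta(X_i,\text{blue points}).
$$
Given the colors and the blue points, the red points are independent with law $\mu$. Jensen's inequality yields $\mathbb E\exp(2^{-k-2}V)\le(1+e^{-8d})^n$. ∎

## IV. Discussion

**Nearest-Neighbor Configurations:** The authors of [1] ask when ranks other than $(2,1)$ are preferable. Corollary III.3 answers this for the error exponent, for flat data with an almost everywhere continuous density and large $d$. To leading order the exponent is proportional to $(k-j)/j$. The three benchmarked pairs $(2,1)$, $(4,2)$ and $(8,4)$ therefore tie, while $(k,1)$ gains a factor $k-1$.

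**Tuning:** Recalibration does not remove the obstruction. Consider any rule, possibly depending on $n$, that reports a dimension above $d$ whenever $\bar L\ge m_{d+1}$. By Theorem III.2(a), its error exponent is at most $\Theta\log(1+1/d)\le(k-j)/(j\tau_d)$.

**Comparison with the Median:** The obstruction comes from averaging an unbounded score. As in [7], one may instead use the median, and round $\exp(\operatorname{med}_iL_i-\operatorname{med}(\xi-\log d))$. The variable $\xi-\log d$ has a fixed, positive, continuous density. An error therefore requires the fraction of scores on one side of one of two fixed levels to exceed its limit by $c_k/d$. Lemma III.7, with $\lambda$ a small multiple of $d^{-2}$, gives an error exponent of at least $c_k'd^{-3}$ for every $\mathcal M$ and $f$.

**Curved Manifolds:** The upper bounds for the untruncated estimator need some geometric restriction. We adapt Lenz's orthogonal circles (see [18]). In $\mathbb R^{d+1}\times\mathbb R^{d+1}$, take the spheres $aS^d\times\{0\}$ and $\{0\}\times aS^d$, together with a distant unit $d$-sphere. Give their union the uniform density, and let $\epsilon$ be the total mass of the two small spheres.

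If one small sphere receives exactly one point and the other receives $k$, the single point has $R_1=R_k=\sqrt2\,a$. Hence $\mathbb P(\widehat d=\infty)\ge(\epsilon/2)^{k+1}(1-\epsilon)^n$ for $n>k$. Letting $a\to0$ shows that no positive error exponent holds uniformly over compact smooth $d$-manifolds. The example also shows that the truncation in Theorem III.1(c) cannot be omitted.

**Finite Sample Effects:** Theorem III.1 concerns fixed sample sizes, whereas Theorem III.2 lets $n\to\infty$ with $d$ fixed. Both describe rare events, and neither conflicts with the good average performance reported in [1].

**Future Work:** We have not determined the moment threshold for $d\le2$, or the exact error exponent in a fixed dimension. When $\tau_d<\kappa_d$, it is also open whether curvature can move the threshold of the truncated estimator within $[d/\kappa_d,\,d/\tau_d]$.

## Appendix: Facts about $\tau_d$

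The values $\kappa_3=12$ and $\kappa_{24}=196560$, and the bound $\kappa_d\ge2^{(0.207-o(1))d}$, are classical [19]. The bound $\kappa_d\le3^d$ follows by comparing volumes. The regular icosahedron gives $\tau_3=12$.

To see that $\tau_d\ge\kappa_d/2$, take an optimal kissing configuration. Choose a unit vector $e$ that has positive inner product with at least half of its vectors. Keep those vectors, and replace each $u$ by $u_t=(u-te)/|u-te|$. For two distinct retained vectors,
$$
\frac{d}{dt}\Big|_{t=0}\,u_t\cdot v_t=-(u\cdot e+v\cdot e)(1-u\cdot v)<0.
$$
All angles therefore exceed $60^\circ$ for small $t>0$.

Finally, the vectors $(\pm e_a\pm e_b)/\sqrt2$ with $a<b$ give $\kappa_d\ge2d(d-1)$. Hence $\tau_d\ge d(d-1)\ge3d$ for $d\ge4$.

## References

[1] E.-J. Ong, O. Bobrowski, G. Reinert, P. Skraba. A universal nearest-neighbor estimator for intrinsic dimensionality. arXiv:2603.10493, 2026.

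[2] E. Levina, P. J. Bickel. Maximum likelihood estimation of intrinsic dimension. *NIPS*, 2004.

[3] E. Facco, M. d'Errico, A. Rodriguez, A. Laio. Estimating the intrinsic dimension of datasets by a minimal neighborhood information. *Sci. Rep.* 7, 2017.

[4] M. D. Penrose, J. E. Yukich. Limit theory for point processes in manifolds. *Ann. Appl. Probab.* 23, 2013.

[5] U. Lim, O. Bobrowski, P. Skraba. Universal topological statistics on triangulated singular spaces. arXiv:2607.27535, 2026.

[6] A. M. Farahmand, C. Szepesvári, J.-Y. Audibert. Manifold-adaptive dimension estimation. *ICML*, 2007.

[7] Z. Benkő et al. Manifold-adaptive dimension estimation revisited. arXiv:2008.03221, 2020.

[8] J. Kim, A. Rinaldo, L. Wasserman. Minimax rates for estimating the dimension of a manifold. *J. Comput. Geom.* 10, 2019.

[9] T. Schreiber, J. E. Yukich. Large deviations for functionals of spatial point processes with applications to random packing and spatial graphs. *Stochastic Process. Appl.* 115, 2005.

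[10] S. Chatterjee, M. Harel. Localization in random geometric graphs with too many edges. *Ann. Probab.* 48, 2020.

[11] C. Hirsch, D. Willhalm. Upper large deviations for power-weighted edge lengths in spatial random networks. arXiv:2203.02190, 2022.

[12] G. L. Miller, S.-H. Teng, W. Thurston, S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM* 44, 1997.

[13] G. Robins, J. S. Salowe. Low-degree minimum spanning trees. *Discrete Comput. Geom.* 14, 1995.

[14] A. Quemy. A hub of short rows inflates intrinsic dimension estimation of token embeddings. arXiv:2608.29702, 2026.

[15] S. Har-Peled. *Geometric Approximation Algorithms*. AMS, 2011.

[16] L. Devroye, T. J. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory* 25, 1979.

[17] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

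[18] P. Erdős. On sets of distances of $n$ points in Euclidean space. *Publ. Math. Inst. Hungar. Acad. Sci.* 5, 1960.

[19] J. H. Conway, N. J. A. Sloane. *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.
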